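# On Exact Learning Halfspaces with Parallel Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of halfspaces over $\{0,\dots,n-1\}^d$ when $p$ equivalence queries are asked in each round. The learner may be randomized, has unlimited computational power, and may use arbitrary Boolean functions as hypotheses. The counterexamples are chosen by an adaptive adversary.

For all sufficiently large $d$, all $n\ge d$ and all $p$, we show that the optimal expected number of rounds is
$$\Theta\left(1+\frac{d^2\log n}{1+\min\{\log p,\ (\log p)^2/d\}}\right).$$
If $d\to\infty$, $\log n/\log d\to\infty$ and $\log p=o(\sqrt d)$, it is $(1+o(1))\,d^2\log_2 n$. In this range parallel queries do not improve even the leading constant.

We then show that for every $n\ge2$, including the Boolean cube, $2^{cd^{1/3}}$ queries per round save at most a constant factor. The same holds for polynomial threshold functions of each fixed degree.

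These results answer Wattad's question of whether polynomially many processors give a logarithmic speed-up. They do so only when $n$ is doubly exponential in $d$.

## 1 Introduction

Let $[n]=\{0,\dots,n-1\}$. The class $\mathrm{HS}_n^d$ consists of the functions $x\mapsto[w\cdot x\ge t]$ on $[n]^d$. It is learned with $\Theta(d^2\log n)$ equivalence queries when the queries are asked one after another.

Bshouty [B97] showed that asking $p$ queries at a time saves at most a factor $1+\log p$, for any class. Wattad's thesis [W06] ends by asking whether halfspaces attain this saving. Specifically, can $\mathrm{poly}(d,\log n)$ processors learn $\mathrm{HS}_n^d$ in
$$O\left(\frac{d^2\log n}{\log d+\log\log n}\right)\tag{1}$$
rounds?

We show that they cannot, unless $n$ is doubly exponential in $d$. For $n\ge d$ we find the whole trade-off between processors and rounds.

The obstacle is concentration of measure on the set of examples. Consider the examples whose labels are still uncertain, and choose one at random. With high probability, every hypothesis in the batch takes either prescribed value somewhere close to it, or the opposite value close to its reflection. This needs no assumption on the form of the hypotheses. The target, being a halfspace, almost certainly labels all these nearby examples alike. So the teacher can refute the entire batch while disclosing about one bit.

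The rest of this section gives the tools and the model. Section 2 states the old and new results. Section 3 gives the learning algorithm. Section 4 constructs the teacher, and Section 5 derives the lower bounds from it. Section 6 lists open problems.

### 1.1 Preliminaries

We write $\log$ for the base 2 logarithm, $|\cdot|$ for the Euclidean norm, and $\gamma$ for the standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change between statements.

#### 1.1.1 Probability

**Lemma 1.**

(a) *([M91]) For every Borel set $A\subseteq\mathbb R^k$,*
$$\gamma\{u:\mathrm{dist}(u,A)\ge\rho\}\le e^{-\rho^2/4}/\gamma(A).$$

(b) *([T95]) A uniform point of $\{\pm1\}^N$ is at Hamming distance at least $t$ from a set $A$ with probability at most $e^{-t^2/N}/\Pr[A]$.*

(c) *([C00]) Let $Y$ be a Gaussian vector with identity covariance, conditioned on a convex set of positive measure. Every 1-Lipschitz function $F$ satisfies $\mathrm{Var}\,F(Y)\le1$ and $\Pr[F(Y)-EF(Y)\ge t]\le e^{-t^2/2}$.*

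We use Prékopa's theorem in the following forms. Linear images and independent sums of log-concave vectors are log-concave, and the tail function of a log-concave variable is log-concave.

Entropy and mutual information are measured in nats, and $H_2$ is the binary entropy function. Among distributions with a given covariance, the Gaussian has the largest differential entropy.

#### 1.1.2 Halfspaces and Lattices

**Lemma 2.**

(a) *([Co65]) There are at most $2N^K$ halfspace functions on any $N$ points of $\mathbb R^K$. In particular, $|\mathrm{HS}_n^d|\le2n^{d^2}$.*

(b) *([MT94]; [W06, Lemmas 13 and 14]) There is a cube $W_0\subset\mathbb R^{d+1}$ in which the pairs $(w,t)$ representing any given $f\in\mathrm{HS}_n^d$ occupy at least a fraction $(nd)^{-Cd^2}$ of the volume.*

(c) *([H95]) For every probability measure $\mu$ on $\mathbb R^D$ and $0<\eta<1$, there is a family of at most $(C/\eta)^{D+1}$ closed halfspaces such that every closed halfspace differs from a member of the family on a set of measure at most $\eta$.*

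**Lemma 3.** *([Ba93]) Let $\Lambda\subset\mathbb R^d$ be a full-rank lattice. If every nonzero vector of the dual lattice has length greater than $d$, then every point of $\mathbb R^d$ is within distance $1/2$ of $\Lambda$.*

### 1.2 The Learning Model

Let $\mathcal C$ be a class of Boolean functions on a finite set $X$. In each *round*, the learner submits a *batch* of $p$ arbitrary functions $X\to\{0,1\}$. If one of them equals the target, the run ends. Otherwise the teacher returns a counterexample for each of them. The teacher sees the whole batch, remembers earlier rounds, and may use random coins.

Let $R(\mathcal C,p)$ be the least expected number of rounds that a randomized learner can guarantee against every target and teacher. Write $R(d,n,p)=R(\mathrm{HS}_n^d,p)$.

A learner that identifies the target in $T$ rounds with probability $1/2$ can check its answer and restart. This gives $R(\mathcal C,p)\le2(T+1)$, so our lower bounds also apply to bounded-error learners, up to this factor.

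**Lemma 4.**

(a) *([A88, L88]) $R(\mathcal C,p)\le1+\log|\mathcal C|$.*

(b) *([B97]) $R(\mathcal C,1)\le(1+\log p)\,R(\mathcal C,p)$.*

(c) *$R(\lfloor d/\ell\rfloor,n^\ell,p)\le R(d,n,p)$ for every integer $1\le\ell\le d$.*

**Proof.** Part (a) is the Halving algorithm.

For (b), simulate a round by repeatedly asking the majority of the hypotheses not yet refuted. Each counterexample refutes at least half of them.

For (c), read each group of $\ell$ coordinates as a number in base $n$, and set the remaining coordinates to zero. A halfspace in these numbers is a halfspace in their digits. Run the learner for $\mathrm{HS}_n^d$ and restrict its hypotheses to this subdomain. □

## 2 Old and New Results

Maass and Turán [MT94] proved that deterministic sequential learning of $\mathrm{HS}_n^d$ needs $\binom d2\log n$ queries. Wattad [W06] gave a polynomial time algorithm with $(1+\varepsilon)d^2(\log n+\frac12\log d)$ expected queries, for any fixed $\varepsilon>0$. It uses the *RCH-oracle*, which returns a uniformly random pair $(w,t)\in W_0$ consistent with all counterexamples so far.

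For parallel queries, the bounds discussed in [W06] are $\Omega(d^2\log n/(1+\log p))$ and $O(d^2\log n)$. We know of no published improvement of either.

Define
$$\sigma(d,p)=1+\min\left\{\log p,\frac{(\log p)^2}{d}\right\},\qquad \lambda=1+\frac{\log d}{\log n}.$$

**Theorem 5.** *There is an absolute constant $d_0$ such that for all $d\ge d_0$, $n\ge2$ and $p\ge1$,*
$$c\,\frac{d^2\log n}{\lambda^2\,\sigma(d,p)}\ \le\ R(d,n,p)\ \le\ C\left(1+\frac{\lambda\,d^2\log n}{\sigma(d,p)}\right).$$
*In particular, for $n\ge d$,*
$$R(d,n,p)=\Theta\left(1+\frac{d^2\log n}{\sigma(d,p)}\right).$$
*The upper bound is attained with hypotheses that are halfspaces, each an average of answers of the RCH-oracle.*

Thus for $n\ge d$ the speed-up is bounded while $\log p=O(\sqrt d)$. It has order $(\log p)^2/d$ for $\sqrt d\le\log p\le d$, and order $\log p$ only after that.

Below the first threshold we also find the leading constant on large grids.

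**Theorem 6.** *If $d\to\infty$, $\log n/\log d\to\infty$ and $\log p=o(\sqrt d)$, then*
$$R(d,n,p)=(1+o(1))\,d^2\log n.$$

In this range, Wattad's sequential algorithm is within a factor $1+\varepsilon+o(1)$ of every parallel learner. The case $p=1$ also closes, in this range, the factor 2 gap in the first open problem of [W06].

On small grids Theorem 5 loses a power of $\lambda$. The next theorem removes this loss when $p$ is not too large. Let $\mathrm{PT}_n^{d,r}$ be the class of functions $[P(x)\ge0]$ on $[n]^d$, where $P$ is a real polynomial of degree at most $r$. Then $\mathrm{PT}_n^{d,1}=\mathrm{HS}_n^d$.

**Theorem 7.** *For every fixed $r\ge1$ there are $c_r,d_r>0$ such that for all $d\ge d_r$, $n\ge2$ and $p\le2^{c_rd^{1/3}}$,*
$$R(\mathrm{PT}_n^{d,r},p)=\Theta_r(d^{r+1}\log n).$$

**Corollary 8.** *Let $d\to\infty$ and $p=\lceil(d\log n)^a\rceil$ for a fixed $a>0$. The bound (1) is attainable if and only if $\log\log n=\Omega(d)$. If $\log\log n=O(\sqrt d)$, then $R(d,n,p)=\Theta(d^2\log n)$.*

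**Proof.** For $n<d$ apply Theorem 7 with $r=1$. For $n\ge d$ apply Theorem 5. Here $\log p=\Theta(\log d+\log\log n)$ tends to infinity, so $\sigma=\Omega(\log p)$ exactly when $\log p=\Omega(d)$. Also $\sigma=O(1)$ when $\log p=O(\sqrt d)$. □

**Earlier ideas that we use.** Nemirovski [N94] introduced lower bounds for parallel convex optimization based on a random direction that is nearly orthogonal to all query points; see also [BJ+19]. That argument treats a query as a point of the parameter space, and an arbitrary Boolean hypothesis is not such a point. We instead apply isoperimetry to the examples, as is done in the study of adversarial examples [GM+18, MDM19].

Our teacher controls the posterior by Gaussian observations. This device comes from Eldan's stochastic localization [E13], in the form given in [EM22].

In the upper bound, averaging random consistent points is due to Bertsimas and Vempala [BV02]. The greedy step in Lemma 10 is a density increment argument like that of Moran and Yehudayoff [MY20].

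## 3 Learning with Averages of Random Consistent Hypotheses

This section proves the upper bound of Theorem 5. Put $D=d+1$.

> Algorithm **ParAvg**$(m)$
>
> 1. $W\leftarrow W_0$.
> 2. For $i=1,\dots,p$, draw $2m$ independent uniform points of $W$ with the RCH-oracle, and let $Z_i$ be their average.
> 3. Submit the halfspaces with parameters $Z_1,\dots,Z_p$. Stop if one is correct.
> 4. Delete from $W$ all parameters inconsistent with the counterexamples, and go to step 2.

*Figure 1: The parallel learner.*

### 3.1 The Depth of an Average

Call a point *$\delta$-deep* in a convex body if every closed halfspace containing the point contains at least a fraction $\delta$ of the volume.

**Lemma 9.** *The average of $2m$ independent uniform points of a convex body in $\mathbb R^D$ is $\delta$-deep with probability at least $1/2$, where $\delta=\frac14\,2^{-24D/m}$.*

**Proof.** Let $\mu$ be the uniform measure on the body. Write the average as $Z=(Z'+Z'')/2$, where $Z'$ and $Z''$ are independent averages of $m$ points. Let $g$ be their common log-concave density, and let $G=\sup g$.

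Integrate $\sqrt{g(x)g(x_0)}\le g((x+x_0)/2)$ over $x$, and take the supremum over $x_0$. This gives $\int\sqrt g\le2^D/\sqrt G$. The convex set $A=\{g\ge256^{-D}G\}$ therefore satisfies
$$\mathrm{Vol}(A)\le\frac{256^D}{G},\qquad \Pr[Z'\notin A]\le16^{-D}\sqrt G\int\sqrt g\le\frac18 .$$
Hence $Z\in A$ with probability at least $3/4$.

Let $H$ be a closed halfspace containing $x$. For every $y$, at least one of $y$ and $2x-y$ lies in $H$. So the density of $Z$ at $x$ is
$$2^D\int g(y)g(2x-y)\,dy\le2^{D+1}G\,\Pr[Z'\in H].$$
Consider the points $x\in A$ that lie in some closed halfspace $H$ with $\Pr[Z'\in H]<2^{-12D}$. The probability that $Z$ is such a point is at most $2^{9D+1-12D}\le1/4$. Thus, with probability at least $1/2$,
$$\Pr[Z'\in H]\ge2^{-12D}\quad\text{for every closed halfspace }H\ni Z.\tag{2}$$

Now fix $H=\{y:u\cdot y\ge b\}$, and let $F(t)=\mu\{y:u\cdot y\ge t\}$. Let $Y_1,\dots,Y_m$ be the points averaged in $Z'$. If $Z'\in H$, log-concavity of $F$ gives
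$$\prod_iF(u\cdot Y_i)\le F(u\cdot Z')^m\le\mu(H)^m.$$
The factors are independent and uniform on $[0,1]$, so the product raised to the power $-1/2$ has mean $2^m$. Markov's inequality gives $\Pr[Z'\in H]\le(2\sqrt{\mu(H)})^m$. Together with (2), this proves the lemma. □

### 3.2 One Round

**Lemma 10.** *Suppose $\log p\ge C_0\sqrt D$, where $C_0$ is a sufficiently large constant. Put*
$$m=\left\lceil\frac{100D}{\log p}\right\rceil,\qquad L=\frac{\log p}{16m}.$$
*With probability at least $1/2$, every convex set $V\subseteq W$ of relative volume at least $2^{-L}$ contains one of $Z_1,\dots,Z_p$.*

**Proof.** Let $\mu$ be uniform on $W$, let $\varepsilon=2^{-L}$, and take $\delta$ from Lemma 9. Our choices give $L\ge1$ and $1/\delta\le4p^{1/4}$.

Put $T=\lceil4L/\delta\rceil$. Apply Lemma 2(c) with $\eta=\delta\varepsilon/(4T)$. Let $\mathcal P$ consist of all sets of measure at least $\varepsilon/2$ obtained from $W$ by deleting at most $T$ halfspaces of the resulting family. Since $D\le(\log p)^2$,
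$$\ln|\mathcal P|=O\big(TD\log(1/\eta)\big)=O\big(p^{1/4}(\log p)^4\big).$$

Fix $P'\in\mathcal P$. All $2m$ points defining $Z_i$ fall in $P'$ with probability at least $(\varepsilon/2)^{2m}\ge p^{-1/4}$. Given this event, $Z_i$ is $\delta$-deep in $P'$ with probability at least $1/2$. The probability that some member of $\mathcal P$ has no $\delta$-deep $Z_i$ is therefore at most $|\mathcal P|\exp(-p^{3/4}/2)\le1/2$.

It remains to show that each convex $V$ with $\mu(V)\ge\varepsilon$ contains all $\delta$-deep points of some $P'\in\mathcal P$. Call a closed halfspace $H$ *outer* if $\mu(H\cap V)=0$. Every point outside $V$ lies in an outer halfspace.

Start with $P=W$. While some outer halfspace contains at least a fraction $\delta/4$ of $P$, delete it from $P$. Since $\mu(P)\ge\varepsilon$ throughout, there are at most $T$ deletions.

Replace the deleted halfspaces by their approximations. This gives a set $P'$ with $\mu(P\triangle P')\le\delta\varepsilon/4$. Then $\mu(P')\ge\frac34\mu(P)$, so $P'\in\mathcal P$. Every outer $H$ satisfies
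$$\mu(P'\cap H)\le\frac\delta4\mu(P)+\frac{\delta\varepsilon}4\le\frac\delta2\mu(P)<\delta\mu(P').$$
So a $\delta$-deep point of $P'$ lies in no outer halfspace, and hence lies in $V$. □

**Proof of the upper bound in Theorem 5.** After an unsuccessful round, the new $W$ is convex and contains none of the $Z_i$.

If $\log p\ge C_0\sqrt D$, use $m$ from Lemma 10. With probability at least $1/2$, a round either ends the run or divides the volume by at least $2^L$, and $L=\Omega(\sigma)$.

If $\log p<C_0\sqrt D$, then $\sigma=O(1)$. Take $m=D$. Lemma 9, applied to $Z_1$, gives the same conclusion with a positive constant in place of $L$.

By Lemma 2(b), the volume can be divided in this way only $O(d^2\log(nd)/\sigma)$ times. Finally, $\log(nd)=\lambda\log n$. □

## 4 A Teacher for Arbitrary Hypotheses

### 4.1 Rich Families

Let $\{f_z:z\in\mathbb R^k\}\subseteq\mathcal C$ be a family of targets. Fix a distribution $\nu$ on $\mathbb R^k$ and a set $U$ with $\nu(U)\ge3/4$, both symmetric about the origin.

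A pair $(\bar z,s)\in\mathbb R^k\times(0,1]$ is *rich* if for every $u\in U$ there are $x(u)\in X$, $u'\in\mathbb R^k$ and $\beta\in\mathbb R$ such that
$$|u'-u|\le1,\qquad|\beta|\le1,\qquad f_{\bar z+sy}(x(u))=[u'\cdot y+\beta\ge0]\quad\text{for all }y.\tag{3}$$
In words, at scale $s$ there are examples that cut the parameter space near $\bar z$ in approximately every direction of $U$.

The family has *precision $s_0$ with exception $\xi$* if there is a Borel set $B$ with $\gamma(B)\le\xi$ such that $(\bar z,s)$ is rich whenever
$$s_0\le s\le1\quad\text{and}\quad|z-\bar z|\le2s\sqrt k\ \text{ for some }z\notin B.$$

In our applications these conditions are semialgebraic, and all choices below are made by fixed measurable rules.

**Lemma 11.** *Suppose the family has precision $s_0\le1/2$ with exception $\xi\le1/2$. Put $q=2\ln(6pk)$. Let $M\le6pk$ be a positive integer, and let*
$$\rho\ge1,\qquad0<\theta\le\tfrac12,\qquad\frac{16}{\theta k}\le\eta\le\tfrac18,\qquad\tau=5\rho\sqrt q.$$
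*Assume the following two conditions.*

(i) *If $\nu(A)\ge3/8$, then with probability at least $1-3e^{-q}$ a vector $u\sim\nu$ has some $v\in A$ with $|u-v|\le\rho$.*

(ii) *If $|y|\ge\frac12\sqrt{\theta k}$, then $\nu\{u:|u\cdot y|\le\tau\}^M\le\eta$.*

*Then*
$$R(\mathcal C,p)\ \ge\ \frac{(1-4\eta)(1-\frac43\xi)(\ln2-\theta)}{\ln(2M)+H_2(4\eta)+4\eta}\cdot k\left(\log\frac1{s_0}-1\right).$$

The rest of the section proves this lemma.

### 4.2 The Teacher

We first attach a set of directions to each hypothesis. For a rich pair and any function $h:X\to\{0,1\}$, put
$$A_h=\{v\in U:\ h(x(v))=0\ \text{ or }\ h(x(-v))=1\}.$$
If $v\in U\setminus A_h$, then $h(x(v))=1$, so $-v\in A_h$. By symmetry, $\nu(A_h)\ge3/8$.

Each $v\in A_h$ supplies a point $x\in X$ and an affine function
$$\varphi(y)=v'\cdot y+\beta,\qquad|v'-v|\le1,\quad|\beta|\le1,$$
such that $x$ is a counterexample to $h$ for every target $f_{\bar z+sy}$ with $\varphi(y)>0$. Indeed, if $h(x(v))=0$, take $x(v)$ and its affine function from (3). Otherwise take $x(-v)$ and the negative of its affine function.

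Fix the learner's random seed, and draw $z\sim\gamma$. The teacher keeps a *record*, which determines everything the learner has been told. Let $\bar z$ be the mean of $z$ given the record. Let $s=2^{-N/2}$, where $N$ is the number of refresh steps so far, and put
$$Y=(z-\bar z)/s,\qquad N_0=\lfloor2\log(1/s_0)\rfloor.$$

> **Teacher.** Repeatedly perform the first applicable step.
>
> **Stop.** If $N=N_0$ or $(\bar z,s)$ is not rich, stop keeping the record. From now on return arbitrary counterexamples.
>
> **Refresh.** If $E[\,|Y|^2\mid\text{record}\,]<\theta k$, append $z+sg$ to the record, where $g\sim\gamma$ is independent.
>
> **Attempt.** Let $h_1,\dots,h_p$ be the pending batch.
>
> 1. Draw $u_1,\dots,u_M$ independently from $\nu$, and put $u_{M+j}=-u_j$.
> 2. For each $j\le2M$ and $i\le p$, choose $v\in A_{h_i}$ with $|v-u_j|\le\rho$, without looking at $z$. Let $x_{ji}$ and $\varphi_{ji}$ be the point and function it supplies. If some choice is impossible, the outcome is *none*.
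> 3. Otherwise find the first $j$ with $u_j\cdot Y>\tau$. If there is no such $j$, the outcome is *none*.
> 4. Otherwise, if $\varphi_{ji}(Y)\le0$ for some $i$, the outcome is *miss* $(j,i)$, with the first such $i$.
> 5. Otherwise the outcome is *hit* $j$. Return $x_{j1},\dots,x_{jp}$ and receive the next batch.
>
> Append the vectors $u_j$ and the outcome to the record.

*Figure 2: The teacher.*

After *none* or *miss*, the same batch remains pending. The steps are carried out even when the pending batch contains the target; a hit is then impossible. Every hit refutes a whole batch, so the number of rounds is at least the number of hits.

### 4.3 Analysis

**Claim 12.** *Given the record, $z$ is a Gaussian vector with covariance $s^2I$ conditioned on a convex set.*

**Proof.** This holds initially. A refresh multiplies the density by a Gaussian likelihood of variance $s^2$, which replaces $s^2$ by $s^2/2$. In an attempt, the $u_j$ are independent of $z$. Given them and the record, the values of $z$ that produce any one outcome form an intersection of halfspaces. □

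Thus $Y$ has conditional mean zero and satisfies Lemma 1(c). In particular, its covariance is at most $I$.

**Claim 13.** *Given the record, an attempt is a hit with probability at least $1-4\eta$. Its mutual information with $z$ is at most*
$$\alpha=\ln(2M)+H_2(4\eta)+4\eta .$$

**Proof.** By (i), step 2 fails with probability at most $6Mp\,e^{-q}\le1/k\le\eta$.

During an attempt, $E|Y|^2\ge\theta k$ and $\mathrm{Var}|Y|\le1$. Hence $E|Y|\ge\frac34\sqrt{\theta k}$. By Chebyshev's inequality, $|Y|<\frac12\sqrt{\theta k}$ with probability at most $16/(\theta k)\le\eta$. By (ii), step 3 therefore fails with probability at most $2\eta$.

Let $v'_{ji}$ be the linear part of $\varphi_{ji}$. A miss $(j,i)$ requires
$$(u_j-v'_{ji})\cdot Y>\tau-1\ge4\rho\sqrt q.$$
The vector $u_j-v'_{ji}$ is independent of $Y$ and has length at most $2\rho$. By Lemma 1(c) and a union bound over all pairs $(j,i)$,
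$$\Pr[\text{miss}]\le2Mp\,e^{-2q}\le\frac1{pk}\le\eta.$$
This proves the first statement.

Since the $u_j$ are independent of $z$, the mutual information is at most the entropy of the outcome. Its type (hit, miss or none) has entropy at most $H_2(4\eta)+4\eta\ln2$. The index $j$ adds at most $\ln(2M)$. The index $i$ adds at most $\Pr[\text{miss}]\ln p\le1/k\le\eta$. The sum is at most $\alpha$. □

Claim 13 also shows that, almost surely, the teacher spends only finitely many steps on each batch.

**Proof of Lemma 11.** Given the record, the mutual information between a refresh and $z$ is at most
$$\tfrac12\ln\det(I+\mathrm{Cov}\,Y)\le\tfrac12E|Y|^2\le\tfrac12\theta k.$$

Let $N_t$ and $A_t$ be the numbers of refreshes and attempts in the first $t$ steps. Let $I_t$ be the mutual information between $z$ and the record after these steps. The chain rule gives
$$I_t\le\alpha\,EA_t+\tfrac12\theta k\,EN_t.$$
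On the other hand, the conditional covariance of $z$ is then at most $2^{-N_t}I$. So its conditional differential entropy is smaller than that of $\gamma$ by at least $\frac12kN_t\ln2$. Hence $I_t\ge\frac12k\ln2\cdot EN_t$, and
$$\alpha\,EA_t\ge\tfrac12k(\ln2-\theta)\,EN_t.\tag{4}$$
By monotone convergence, (4) also holds for the total counts $A_\infty$ and $N_\infty$.

By Claim 13, the expected number of hits is at least $(1-4\eta)EA_\infty$. We may therefore assume $EA_\infty<\infty$, so that the teacher almost surely reaches the stop step.

Suppose it stops at a pair that is not rich. Here $s\ge s_0$, because $N\le N_0$. Given the record, $E|Y|^2\le k$, so $|z-\bar z|\le2s\sqrt k$ with probability at least $3/4$. By the definition of precision, this forces $z\in B$. Such a stop therefore has probability at most $\frac43\xi$, and
$$EN_\infty\ge(1-\tfrac43\xi)N_0.$$

Substituting in (4) gives the stated bound on the expected number of hits. It holds for every seed of the learner. Averaging over the seed, some fixed $z$ and its teacher force this bound. □

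## 5 The Lower Bounds

### 5.1 Halfspaces on a Large Grid Are Rich

Let $k=d-1$. Translate the grid so that it contains every integer point with all coordinates at most $n/4$ in absolute value. Write its points as $(a,b)\in\mathbb Z^k\times\mathbb Z$, and set
$$f_z(a,b)=[a\cdot z\ge b].$$
Take $\nu=\gamma$, and let $U$ be the ball of radius $2\sqrt k$. Markov's inequality gives $\nu(U)\ge3/4$.

**Lemma 14.** *If $d\ge400$ and $n\ge d^{10}$, this family has precision $s_0=(d^5/n)^k$ with exception $2/k$.*

**Proof.** Put $Q=n/(40d^2)$. Let $B$ consist of the vectors $z$ such that either

- $|z|>k$, or
- for some integer $1\le j\le d/(Qs_0)$, every coordinate of $jz$ is within $3d^2/Q$ of an integer.

For a standard Gaussian variable $g$ and an integer $j\ge1$, the density of $jg$ modulo 1 is at most $1+1/\sqrt{2\pi}<3/2$. Since $9d^2/Q\le d^5/n$,
$$\gamma(B)\le\frac1k+\frac d{Qs_0}\left(\frac{9d^2}Q\right)^k\le\frac1k+\frac dQ\le\frac2k.$$

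Now let $z\notin B$, $s_0\le s\le1$ and $|z-\bar z|\le2s\sqrt k$. Consider the lattice
$$\Lambda=\left\{\left(\frac aQ,\ \frac{a\cdot\bar z-b}{Qs}\right):a\in\mathbb Z^k,\ b\in\mathbb Z\right\}.$$
Its dual is
$$\Lambda^*=\left\{\big(Q(w-j\bar z),\ Qsj\big):w\in\mathbb Z^k,\ j\in\mathbb Z\right\}.$$

Suppose a nonzero dual vector has length at most $d$. Since $Q>d$, it has $j\ne0$, and we may take $j\ge1$. Then $j\le d/(Qs)\le d/(Qs_0)$, and
$$|w-jz|\le\frac dQ+j\cdot2s\sqrt k\le\frac{3d^2}Q.$$
This contradicts $z\notin B$.

By Lemma 3, for each $u\in U$ there is a point $(u',\beta)\in\Lambda$ within distance 1 of $(u,0)$. Its integer coefficients satisfy $|a|\le3Q\sqrt k$. Since $|\bar z|\le3k$, they also satisfy
$$|b|\le9Qk^{3/2}+Q\le10Qd^2=n/4.$$
So $(a,b)$ is a grid point. Finally,
$$a\cdot(\bar z+sy)-b=Qs\,(u'\cdot y+\beta),$$
which is (3). □

### 5.2 The Trade-off and the Leading Constant

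For this family, Lemma 1(a) gives condition (i) with $\rho=2\sqrt q$. Thus $\tau=10q$. Condition (ii) holds whenever
$$\Pr[\,|g|\le t\,]^M\le\eta,\qquad t=\frac{20q}{\sqrt{\theta k}},\tag{5}$$
where $g$ is a standard Gaussian variable.

**Proof of Theorem 6.** Lemmas 2(a) and 4(a) give $R(d,n,p)\le d^2\log n+2$.

For the lower bound, the assumptions give $q=o(\sqrt k)$. Choose
$$M=1,\qquad\theta=\frac q{\sqrt k},\qquad\eta=\max\left\{20\sqrt\theta,\ \frac{16}{\theta k}\right\}.$$
Then $t=20\sqrt\theta$, so (5) holds. The quantities $\theta$, $\eta$ and $\xi=2/k$ all tend to zero, so the fraction in Lemma 11 tends to 1. By Lemma 14,
$$k\left(\log\frac1{s_0}-1\right)=k^2(\log n-5\log d)-k=(1-o(1))\,d^2\log n.\qquad\square$$

**Proof of the lower bound in Theorem 5.** We distinguish three cases.

**Case I: $n\ge d^{10}$ and $q\le k/3200$.** Choose $\theta=1/2$ and $\eta=1/8$, so that $t^2=800q^2/k$. Integrating the Gaussian density over $[t,t+1]$ gives $\Pr[|g|>t]\ge e^{-t^2}/4$. Hence (5) holds with $M=\lceil12e^{t^2}\rceil$.

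This choice is allowed, because $M\le13e^{q/4}\le e^{q/2}=6pk$ for large $d$. Moreover,
$$\ln(2M)=O(1+q^2/k)=O(\sigma(d,p)).$$
Lemmas 11 and 14 give $R(d,n,p)=\Omega(d^2\log n/\sigma(d,p))$.

**Case II: $n\ge d^{10}$ and $q>k/3200$.** For large $d$ this implies $\log p=\Omega(d)$, so $\sigma(d,p)=\Theta(\log p)$. Case I with one processor gives $R(d,n,1)=\Omega(d^2\log n)$. Now Lemma 4(b) gives the same bound as in Case I.

**Case III: $n<d^{10}$.** Put $\ell=\lceil10\log d/\log n\rceil\le10\lambda$ and $d'=\lfloor d/\ell\rfloor$. Then $n^\ell\ge(d')^{10}$. Also $d'\ge d/(2\ell)$, which is large when $d$ is large, and $\sigma(d',p)\le2\ell\,\sigma(d,p)$. Lemma 4(c) and the first two cases give
$$R(d,n,p)\ge R(d',n^\ell,p)=\Omega\left(\frac{(d')^2\,\ell\log n}{\ell\,\sigma(d,p)}\right)=\Omega\left(\frac{d^2\log n}{\lambda^2\sigma(d,p)}\right).\qquad\square$$

### 5.3 Small Grids and Polynomial Thresholds

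**Proof of Theorem 7.** Apply Lemma 2(a) to the $O_r(d^r)$ nonconstant monomials of degree at most $r$. With Lemma 4(a), this gives the upper bound.

For the lower bound put $m=\lfloor d/(r+1)\rfloor$ and $k=m^r$. Take $r+1$ disjoint groups $x^0,\dots,x^r$ of $m$ coordinates each. Read $x^0$ as an integer $J(x)\in\{0,\dots,n^m-1\}$ in base $n$, and put
$$u(x)=(2x^1-\mathbf1)\otimes\cdots\otimes(2x^r-\mathbf1)\in\mathbb R^k.$$
The functions
$$f_z(x)=\big[\,z\cdot u(x)\ge6k\,(2J(x)n^{-m}-1)\,\big]$$
belong to $\mathrm{PT}_n^{d,r}$. Let $\nu$ be the distribution of $u(x)$ for independent uniform $x^1,\dots,x^r\in\{0,1\}^m$, and let $U$ be its support. Complementing $x^1$ negates $u(x)$, so $\nu$ is symmetric.

*Precision.* Let $B=\{z:|z|>4\sqrt k\}$ and $s_0=12k\,n^{-m}$. Then $\gamma(B)\le1/16$. If $z\notin B$ and $|z-\bar z|\le2\sqrt k$, then $|u\cdot\bar z|\le6k$ for every $u\in U$. We can choose $x^0$ so that the threshold is within $s_0$ of $u\cdot\bar z$. This gives (3) with $u'=u$ for every $s\ge s_0$.

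*Condition (i).* Apply Lemma 1(b) to the $rm$ bits that define $u$, with Hamming distance $\sqrt{rmq}$. Flipping one bit changes $k/m$ entries of $u$. So (i) holds with
$$\rho=2\sqrt k\,(rq/m)^{1/4},\qquad\text{and then}\qquad\tau=10\sqrt k\,(rq^3/m)^{1/4}.$$

*Condition (ii).* Choose $\theta=1/2$ and $\eta=1/8$. If $c_r$ is small and $d_r$ is large, then $\tau\le\frac14\sqrt{\theta k}$.

For fixed $y$, the variable $u\cdot y$ is a polynomial of degree $r$ in independent signs, with second moment $|y|^2$. Bonami's inequality [O14, Section 9.1] bounds its fourth moment by $9^r|y|^4$. The Paley–Zygmund inequality then gives
$$\Pr\big[\,|u\cdot y|>|y|/2\,\big]\ge\tfrac9{16}\,9^{-r}.$$
So (ii) holds with $M=6\cdot9^r$, which is at most $6pk$ when $m\ge9$.

Lemma 11 now gives
$$R(\mathrm{PT}_n^{d,r},p)=\Omega_r\big(k\,(m\log n-\log(24k))\big)=\Omega_r(d^{r+1}\log n).\qquad\square$$

## 6 Open Problems

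1. For $n=d^{o(1)}$, the bounds of Theorem 5 differ by up to a factor $O(\lambda^3)$. On the Boolean cube, Theorem 7 excludes an unbounded speed-up for $\log p\le cd^{1/3}$, and Theorem 5 gives one when $\log p/\sqrt{d\log d}\to\infty$. Where is the threshold?

2. Find the leading constant of $R(d,n,p)$ for constant $n$ and $p=\mathrm{poly}(d)$.

3. Our teacher is adaptive. Does the same trade-off hold for the more restricted teachers of [BL+26], for example one that returns the first counterexample in a fixed unknown order?
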